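# When Convergence Forces Overfitting: Worst-Case Train–Test Trade-offs for Stochastic (Compositional) Optimizations

Claude

*Autonomous unpublished manuscript*

## Abstract

Generalization bounds for stochastic optimization (SO) and stochastic compositional optimization (SCO) control the test gradient norm by the training gradient norm plus a generalization gap. In this paper, we ask which pairs of training and test gradient norms any algorithm can reach. Our results are worst-case over smooth Lipschitz losses with bounded initial suboptimality, in unrestricted dimension. The rates below hide logarithmic factors.

For convex SO with $n$ samples, a training gradient $\epsilon\lesssim n^{-1/3}$ forces a test gradient of order $\min\{1,1/(n\epsilon^2)\}$. For non-convex SCO with bounded inner noise and $m\le n$ inner samples, $\epsilon\lesssim m^{-1/4}$ forces order $\min\{1,1/(m\epsilon^3)\}$. For non-convex SO, we prove the cubic law for $n^{-5/16}\le\epsilon\lesssim n^{-1/4}$. Early-stopped stochastic methods attain these bounds.

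The lower bounds also hold with training and testing exchanged. Hence the usual decomposition cannot certify a rate better than $n^{-1/3}$ for convex SO or $n^{-1/4}$ for non-convex SO, although one pass attains $n^{-1/2}$ and $n^{-1/3}$.

## 1 Introduction

Meta-learning, policy evaluation and robust learning lead to the Stochastic Compositional Optimization (SCO) problem

$$\min_{x\in\mathbb R^d}\ \big\{F(x)=\mathbb E_\nu\big[f_\nu(\mathbb E_\omega[g_\omega(x)])\big]\big\},\tag{1}$$

where $\nu$ and $\omega$ are independent. The choice $g_\omega(x)=x$ gives the Stochastic Optimization (SO) problem. Algorithms such as SCGD [Wang *et al.*, 2017], SCSC [Chen *et al.*, 2021], STORM [Cutkosky and Orabona, 2019] and COVER [Qi *et al.*, 2021] use different estimators and converge at different rates.

[Pan *et al.*, 2025] studied how these estimators affect generalization. Their best non-convex bound is $O(n^{-1/5})$, and they observed that faster convergence goes together with better generalization bounds. Upper bounds for particular algorithms cannot show whether this relationship is inherent. A better estimator might converge much further on the training set at no cost on test data. This leads to the question: **How far can any algorithm converge on the training set and still generalize?**

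Our main contributions are as follows; Table 1 summarizes them.

- We prove that, past a critical accuracy, further convergence forces every algorithm to overfit in the worst case. The lower bounds allow unlimited computation and full access to the sampled functions. Up to logarithms, they are tight for convex SO, for non-convex SCO with $m\le n$, and for non-convex SO when $\epsilon\ge n^{-5/16}$.
- We prove the reverse statement: a small test gradient forces a large training gradient. This already happens for a convex Huber regression problem.
- We determine, up to logarithms, the best rate that "optimization error plus generalization error" can certify. In the non-convex setting it is $n^{-1/4}$, which improves the $n^{-1/5}$ bound under our assumptions.

| Problem | Optimal test error at training error $\epsilon$ | Range | Best certifiable rate |
|---|---|---|---|
| Convex SO | $\min\{1,1/(n\epsilon^2)\}$ | $\epsilon\lesssim n^{-1/3}$ | $n^{-1/3}$ |
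| Non-convex SO | $1/(n\epsilon^3)$ | $n^{-5/16}\le\epsilon\lesssim n^{-1/4}$ | $n^{-1/4}$ |
| Non-convex SCO, $m\le n$ | $\min\{1,1/(m\epsilon^3)\}$ | $\epsilon\lesssim m^{-1/4}$ | $m^{-1/4}$ |

*Table 1: Minimax rates for gradient norms under Definition 1, up to logarithmic factors.*

## 2 Related Work

**SO and SCO Algorithms.** With $T$ fresh samples, variance reduction gives gradient norm $O(T^{-1/3})$ for non-convex SO and SCO [Cutkosky and Orabona, 2019; Jiang *et al.*, 2022]. For convex SO the rate is $\tilde O(T^{-1/2})$ [Foster *et al.*, 2019]. Oracle lower bounds use long chains of hidden stages [Carmon *et al.*, 2020; Arjevani *et al.*, 2023], and [Peng *et al.*, 2026] hide each stage in weakly biased signs. We use both ideas, but our algorithms see entire sample functions.

**Generalization Analysis.** [Lei, 2023] extended the stability analysis of [Hardt *et al.*, 2016] to gradients, and [Pan *et al.*, 2025] carried it to SCO. [Chen *et al.*, 2018] lower-bounded stability plus optimization error by the statistical minimax rate. Our barriers lie polynomially above that rate.

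For convex losses and function values, empirical risk minimizers can overfit [Shalev-Shwartz *et al.*, 2010], as can all sufficiently accurate approximate minimizers [Burla and Livni, 2026]. One-pass SGD can underfit [Koren *et al.*, 2022], although other rate-optimal algorithms avoid this. For gradient norms, we show that none can.

**Fingerprinting.** Our statistical tool is fingerprinting [Bun *et al.*, 2014], with the Beta prior of [Steinke and Ullman, 2017]. [Attias *et al.*, 2024] used it to prove memorization in convex learning. Repeatedly disabling traced samples is an idea of [Hardt and Ullman, 2014; Steinke and Ullman, 2015].

The closest results in spirit are [Nissim *et al.*, 2018] and [Livni, 2022]. They lower-bound the cost of answering adaptive queries accurately while keeping a small gap, the latter under first-order access. Our losses are fixed and public, and only the final output must be accurate.

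## 3 The Target of Analysis and Our Framework

### 3.1 The Target of Analysis

The training set $S$ contains independent samples $\nu_1,\dots,\nu_n,\omega_1,\dots,\omega_m$, and

$$F_S(x)=\frac1n\sum_i f_{\nu_i}\Big(\frac1m\sum_j g_{\omega_j}(x)\Big).$$

Put $n_*=n$ for SO and $n_*=\min\{n,m\}$ for SCO. An algorithm is any measurable randomized map from $S$ to a point $x$. Write

$$\mathrm{train}=\|\nabla F_S(x)\|,\qquad \mathrm{test}=\|\nabla F(x)\|,\qquad \mathrm{gap}=\|\nabla F(x)-\nabla F_S(x)\|.$$

The decomposition used by [Lei, 2023; Pan *et al.*, 2025] is

$$\mathbb E[\mathrm{test}]\le\mathbb E[\mathrm{train}]+\mathbb E[\mathrm{gap}].\tag{2}$$

**Definition 1** (Problem Classes)**.** *An instance is admissible if:*

- *every $f_\nu$ and $g_\omega$ is 1-Lipschitz and has a 1-Lipschitz derivative in operator norm;*
- *$\|g_\omega(x)-g_{\omega'}(x)\|\le1$ for all $x,\omega,\omega'$;*
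- *$F(0)-\inf F\le1$, and $F_S(0)-\inf F_S\le1$ for every $S$.*

*The non-convex SO and SCO classes contain the admissible instances in all finite dimensions. Convex SO also requires convex $f_\nu$, with $F$ and $F_S$ attaining their minima.*

The letters $c,C,n_0$ denote positive universal constants, which may change between occurrences. Tildes hide powers of $\log n_*$.

### 3.2 The Framework

The upper bounds come from stopping early. For non-convex problems we use the following nested STORM estimator, in the style of [Jiang *et al.*, 2022].

**Algorithm 1.** Set $\beta=T^{-2/3}$ and $x_1=0$. At step $t$, draw $\nu_t,\omega_t,\omega_t'$ and let $G_t(x,u)=\nabla g_{\omega'_t}(x)\nabla f_{\nu_t}(u)$. Start from $u_1=g_{\omega_1}(x_1)$ and $v_1=G_1(x_1,u_1)$. For $t\ge2$, with $0/0=0$, set

$$\begin{aligned}
x_t&=x_{t-1}-\beta v_{t-1}/\|v_{t-1}\|,\\
u_t&=g_{\omega_t}(x_t)+(1-\beta)\big(u_{t-1}-g_{\omega_t}(x_{t-1})\big),\\
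v_t&=G_t(x_t,u_t)+(1-\beta)\big(v_{t-1}-G_t(x_{t-1},u_{t-1})\big).
\end{aligned}$$

Output a uniform choice from $x_1,\dots,x_T$.

Sampling from $S$ with replacement targets $F_S$. Using each sample at most once targets $F$.

**Theorem 1** (Upper Bounds)**.** *For admissible instances:*

*(a) An algorithm that reads at most $T$ samples, at positions independent of their values, has $\mathbb E[\mathrm{gap}]\le 6T/n_*+6/\sqrt{n_*}$.*

*(b) The output of Algorithm 1 has expected gradient norm at most $40T^{-1/3}$ for its target objective.*

### 3.3 Definition of Forcing

**Definition 2.** *In a problem class, we say that $\mathrm{train}\le\epsilon$ forces $\mathrm{test}\ge e$ if there are fixed losses and a prior on data distributions, all giving instances in the class, such that every algorithm satisfies*

$$\Pr\big(\mathrm{train}\le\epsilon\ \text{ and }\ \mathrm{test}<e\big)\le 1/n_*.$$

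*The probability is over the prior, the sample and the algorithm. We use the same terminology with the two errors exchanged.*

The algorithm may know the losses and the prior, which may depend on $\epsilon$ and the sample sizes.

## 4 Theoretical Analysis of SOs

**Theorem 2** (Convex SO)**.** *Let $n\ge n_0$ and $0<\epsilon\le cn^{-1/3}$. In convex SO, either error being at most $\epsilon$ forces the other to be at least*

$$c\min\Big\{1,\frac1{n\epsilon^2}\Big\}.$$

*Dimension $n^4+1$ suffices.*

**Remark 1.** An algorithm with test gradient $\tilde O(n^{-1/2})$ must therefore have training gradient $\tilde\Omega(1)$ on some convex instance. Function values on a ball behave differently: regularized empirical risk minimization makes both errors $O(n^{-1/2})$ [Shalev-Shwartz *et al.*, 2010].

**Theorem 3** (Non-convex SO)**.** *Let $n\ge n_0$ and $0<\epsilon\le c(n\log n)^{-1/4}$. In non-convex SO:*

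*(a) $\mathrm{train}\le\epsilon$ forces $\mathrm{test}\ge c\min\{n^{-1/16},\,1/(n\epsilon^3\log n)\}$.*

*(b) $\mathrm{test}\le\epsilon$ forces $\mathrm{train}\ge c\min\{1,\,1/(n\epsilon^3\log n)\}$.*

We next show that composition removes the cap $n^{-1/16}$.

## 5 Theoretical Analysis of SCO

**Theorem 4** (Non-convex SCO)**.** *Let $m\ge n_0$ and $0<\epsilon\le c(m\log m)^{-1/4}$. In non-convex SCO, either error being at most $\epsilon$ forces the other to be at least*

$$c\min\Big\{1,\frac1{m\epsilon^3\log m}\Big\}.$$

*This holds even with a deterministic convex outer function.*

**Remark 2** (Proof idea)**.** The instance has about $1/\epsilon$ stages, each with a hidden signal of size about $\epsilon$. Correlating with a signal shifts the responses of about $\epsilon^{-2}$ samples enough to put them on different branches from the population. These samples say nothing about later population signals, and they contribute to the gap.

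The difficulty is to make every approximate stationary point pay this price. We use a periodic landscape in which incorrect answers lead around the cycle without stopping. On the training side, an algorithm could also destroy the signal by scattering its samples over many branches. A nonlinear outer function detects this scattering and prevents it from creating a stationary point with a small gap.

Let $\mathrm{Test}^*(\epsilon)$ be the minimax expected test error among algorithms with $\mathbb E[\mathrm{train}]\le\epsilon$ on every instance of the class. Define $\mathrm{Train}^*(\epsilon)$ symmetrically.

**Corollary 1** (Optimal Trade-offs)**.** *In the ranges of Theorems 2–4:*

*(a) $\mathrm{Test}^*(\epsilon)$ has the orders in Table 1, subject to $\epsilon\ge n^{-5/16}$ for non-convex SO and $m\le n$ for SCO.*

*(b) For convex SO and $\epsilon\ge Cn^{-1/2}\log^{3/2}n$, we have $\mathrm{Train}^*(\epsilon)=\tilde\Theta(1/(n\epsilon^2))$. For both non-convex classes and $Cn_*^{-1/3}\le\epsilon\le c(n_*\log n_*)^{-1/4}$, it is $\tilde\Theta(1/(n_*\epsilon^3))$.*

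*(c) The minimax value of the right side of (2) is $\tilde\Theta(n^{-1/3})$ for convex SO and $\tilde\Theta(n_*^{-1/4})$ for both non-convex classes.*

**Remark 3.** In these ranges, the price of accuracy $\epsilon$ is the number of stochastic iterations needed to reach it, divided by the sample size. This makes the observation of [Pan *et al.*, 2025] precise. A faster convergence rate lowers the price, while converging past the critical accuracy raises it for every algorithm. Part (c) concerns the gap itself, so it limits stability, uniform convergence and information-theoretic analyses of (2) alike.

## 6 Conclusion

We determined worst-case trade-offs between training and test gradients and showed that early stopping attains them up to logarithms. The optimal test error for non-convex SO remains open for $n^{-1/2}\ll\epsilon\ll n^{-5/16}$. Our non-convex instances have finite but super-exponential dimension, and we do not know whether polynomial dimension suffices.

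## Appendix A: Proofs of Theorem 1 and Corollary 1

**Theorem 1(a).** Write $f,g$ for population means and $f_S,g_S$ for empirical means. At the output,

$$\mathrm{gap}\le\|g_S-g\|+\|\nabla f_S(g)-\nabla f(g)\|+\|(\nabla g_S-\nabla g)\nabla f(g)\|.$$

Each term is the norm of an average of vectors of norm at most 2. Given the algorithm's coins and the samples read, the unread summands are independent and centered. Each term therefore has expectation at most $2T/n_*+2/\sqrt{n_*}$.

**Theorem 1(b).** Here $F,g$ and $\bar G=\mathbb EG_t$ refer to the target distribution.

The error $e_t=u_t-g(x_t)$ equals $(1-\beta)e_{t-1}$ plus a conditionally centered term of norm at most $3\beta$. Since $\|e_1\|\le1$, we get $\|e_t\|\le3$, and hence $\|u_t-u_{t-1}\|\le5\beta$.

The error $v_t-\bar G(x_t,u_t)$ obeys the same recursion with a centered term of norm at most $14\beta$. Its initial second moment is at most 1. Thus

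$$\mathbb E\|v_t-\nabla F(x_t)\|\le2(1-\beta)^{t-1}+17\sqrt\beta .$$

As $F$ is 2-smooth,

$$F(x_{t+1})\le F(x_t)-\beta\|\nabla F(x_t)\|+2\beta\|v_t-\nabla F(x_t)\|+\beta^2.$$

Summing bounds the average expected gradient norm by $5/(\beta T)+34\sqrt\beta+\beta\le40T^{-1/3}$. ∎

**Corollary 1.** We use the following result of [Foster *et al.*, 2019, Section 3]. Suppose a convex 1-smooth function attains its minimum and has initial suboptimality at most 1. Then $O(\epsilon^{-2}\log^3(1/\epsilon))$ unbiased stochastic gradients of variance at most 1 suffice for expected gradient norm $\epsilon$.

Run that method, or Algorithm 1 with $T=O(\epsilon^{-3})$, on the constrained objective. By Theorem 1(a), the other expected error is at most $\epsilon+O(T/n_*+n_*^{-1/2})$. It is also at most 1. The lower limits on $\epsilon$ in (b) ensure enough fresh samples. Balancing the terms gives the upper bounds in (c).

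For the lower bounds in (a) and (b), apply Markov's inequality and Theorems 2–4 at accuracy $2\epsilon$, recalling that SO is contained in SCO. For (c), use $\mathrm{train}+\mathrm{gap}\ge\max\{\mathrm{train},\mathrm{test}\}$ and the largest $\epsilon$ allowed by those theorems. ∎

## Appendix B: Proof of Theorem 2

On $\mathbb R^D$, write $\langle x,x'\rangle=D^{-1}\sum_jx_jx'_j$ and $|x|^2=\langle x,x\rangle$. This space is isometric to standard Euclidean space. Let $\psi$ be the Huber function: $\psi(x)=x^2/2$ on $[-1,1]$, and $\psi(x)=|x|-1/2$ elsewhere.

Let $\Pi_\eta$ have density proportional to $(1-x^2)^{(\eta^{-2}-3)/2}$ on $[-1,1]$. This Beta law has mean zero, variance $\eta^2$ and fourth moment at most $3\eta^4$. A *sign vector with mean $\theta$* has independent $\pm1$ coordinates with means $\theta_j$.

**Lemma 1.** *Let $n^{-1/2}\le\eta\le1/10$.*

*(a) Let $\theta\sim\Pi_\eta^D$. Given $\theta$, let $z_1,\dots,z_k$, with $k\le n$, be independent sign vectors with mean $\theta$. For every $|\sigma|\le1$, conditionally on the $z_i$, the variable*

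$$X=\sum_i\langle\sigma,z_i-\theta\rangle-(\eta^{-2}-1)\langle\sigma,\theta\rangle$$

*has second moment at most $4n^2/D$.*

*(b) Let $\xi_1,\dots,\xi_n\in[-2,2]^D$ have independent centered entries of variance at most 1. With probability at least $1-n^2/D$, all $\sigma$ satisfy $\sum_i\langle\sigma,\xi_i\rangle^2\le5|\sigma|^2$.*

*Proof.* (a) By conjugacy, the posterior coordinates are independent, with mean vector $\bar\theta=\sum_iz_i/(\eta^{-2}-1+k)$. Hence $X=(\eta^{-2}-1+k)\langle\sigma,\bar\theta-\theta\rangle$. The inner product is centered and has variance at most $1/D$.

(b) The Gram matrix has diagonal entries at most 4. Its off-diagonal part has expected squared Frobenius norm at most $n^2/D$. Apply Markov's inequality. ∎

Now take $D=n^4$ and $\eta=\max\{200\epsilon,500/\sqrt n\}\le1/10$. Draw $\theta\sim\Pi_\eta^D$, and let the data be sign vectors with mean $\theta$. For $(w,y)\in\mathbb R^D\times\mathbb R$, define

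$$f(w,y;z)=\psi(\langle w,z\rangle+y-1)+\psi(y)+\psi(10\eta|w|).$$

After division by 4, this is a convex admissible instance. The division affects only constants, so we analyze $f$.

Let $(w,y)$ be the output and $\xi=z-\theta$. The output is independent of $\theta$ given $S$. By Chebyshev's inequality and Lemma 1, with probability at least $1-1/n$, Lemma 1(b) holds and

$$\big||\theta|^2-\eta^2\big|\le\frac{\eta^2}{100},\qquad
\sum_i\langle w,\xi_i\rangle\ge(\eta^{-2}-1)\langle w,\theta\rangle-\frac{|w|}{10}.\tag{3}$$

Let $Q$ be the population or empirical distribution, and suppose its gradient norm is at most $\epsilon$. In either case $\mathbb E_Q\langle\sigma,\xi\rangle^2\le5|\sigma|^2/n$. Put $b=\langle w,\theta\rangle+y-1$ and $p=-\mathbb E_Q\psi'(b+\langle w,\xi\rangle)\in[-1,1]$.

Stationarity in $w$ puts the gradient of the last summand within $\epsilon+\sqrt{5/n}\le\eta/100$ of $p\theta$. Its norm is then below $10\eta$, so that summand is in its quadratic region and

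$$|100\eta^2w-p\theta|\le\eta/100.\tag{4}$$

In particular $|w|\le0.0102/\eta$, which gives $|p+\psi'(y-1)|\le0.011$. Stationarity in $y$ gives $|p-\psi'(y)|\le\epsilon$. Hence $y$ and $p$ lie within $0.007$ of $1/2$. By (4),

$$\langle w,\theta\rangle\ge0.0047,\qquad |w|\le0.0054/\eta,\qquad |b|\le3/4.$$

For such $b$ and every real $x$, we have $|\psi'(b+x)-b-x|\le x^2$. Using (3),

$$\partial_yF_S-\partial_yF\ \ge\ \frac1n\sum_i\langle w,\xi_i\rangle-\frac{6|w|^2}{n}\ \ge\ \frac{0.004}{n\eta^2}.$$

Subtracting $\epsilon$ proves the theorem. ∎

## Appendix C: Proofs of Theorems 3 and 4

In this appendix, $n\ge n_0$ is the size of the informative sample, so it stands for $m$ in Theorem 4. Fix an integer $1\le K\le n^{1/3}$ and set

$$D=n^{20},\qquad \Lambda=D^2,\qquad \ell=\lceil41\log_2n\rceil,\qquad \eta=\frac1{K\ell}.$$

Then $2^\ell\ge2\Lambda$. As $n\to\infty$, we have $\eta\to0$ and $n\eta^2\to\infty$, uniformly in $K$. Fix also the universal constants

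$$r=10^{-13},\qquad a=r/100,\qquad \kappa=a/100,\qquad B=r^{-2}.$$

Let $s$ be a smooth function that is 0 on $(-\infty,0]$ and 1 on $[1,\infty)$, with $0\le s'\le2$. Since $s\ge0$ and $s''$ is bounded, $s'\le C\sqrt s$. Let $\zeta$ be the odd function with $\zeta'(x)=1-s(|x|-1)$. It is the identity on $[-1,1]$, and $|\zeta|,|\zeta''|\le2$.

### C.1 Data and Paths

**The tree.** The root is at level 1 and the leaves are at level $K+1$. An internal node $v$ has children $(v,\sigma,o)$, for $\sigma\in\{\pm1\}^D$ and offsets $o\in\{1,\dots,M\}$. The integer $M\ge n^{20}$ is chosen in Lemma 2.

A *table* $z$ assigns $z_v\in[-1,1]^D$ to each internal node. Its *label* $b_z(v)$ is empty at the root, and

$$b_z(v,\sigma,o)=\big(b_z(v),\ \lfloor\langle\sigma,z_v\rangle/\eta+o/M\rfloor\big).$$

Each node has finitely many possible labels. For reals $x,x'$ and a uniform offset,

$$\Big|\Pr\big(\lfloor x/\eta+o/M\rfloor\ne\lfloor x'/\eta+o/M\rfloor\big)-\min\{1,|x-x'|/\eta\}\Big|\le\frac1M.\tag{5}$$

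**The prior.** Draw independent $\theta_{v,b}\sim\Pi_\eta^D$ for every internal node and label. A sample from the population $P$ is generated from the root down. Given earlier levels, the $z_v$ at one level are independent sign vectors with means $\theta_{v,b_z(v)}$. Let $P_S$ be the empirical distribution of $z_1,\dots,z_n$.

Define the noiseless table recursively by $\theta^*_v=\theta_{v,b_{\theta^*}(v)}$. A table is *alive* at $v$ if its label equals $b_{\theta^*}(v)$, and *dead* otherwise. A dead table stays dead at all descendants.

For $Q\in\{P,P_S\}$, let $\pi_v^Q$ be the law of $b_z(v)$ under $Q$, and put

$$\mu^Q_v=\mathbb E_Qz_v,\qquad \mathrm{col}^Q_v=\sum_b\pi_v^Q(b)^2,\qquad \mathrm{dead}^Q_v=Q(z\text{ is dead at }v).$$

Note that $\mathrm{col}_v^Q\ge(1-\mathrm{dead}_v^Q)^2$. We drop the superscript when it is clear and abbreviate the superscript $P_S$ to $S$.

**Random paths.** Let $w=(w_v)$ assign a vector in $\mathbb R^D$ to each internal node, with $\|w\|^2=\sum_v|w_v|^2$. Write $w^k$ for its level-$k$ block.

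The vector $w$ defines a random path $v_1,\dots,v_{K+1}$ as follows. Let $q_v>0$ be the probability of reaching $v$, and set $\alpha_v=w_v/\sqrt{q_v}$. At $v_k$, choose a uniform offset and an independent sign vector $\sigma_k$ with mean $\rho(\alpha_{v_k})$. Here $\rho=\pi^{-1}\arctan$ acts coordinatewise.

Write $\mathbb E_w$ for expectation over this path. For every $h$,

$$\mathbb E_w\big[|h_{v_k}|^2/q_{v_k}\big]=\|h^k\|^2.\tag{6}$$

Define the reward, which is linear in the table, by

$$R_k(w;z)=\mathbb E_w\langle\sigma_k,z_{v_k}\rangle=\mathbb E_w\langle\rho(\alpha_{v_k}),z_{v_k}\rangle.$$

Finally, put $\Delta_{ik}=\langle\sigma_k,z_{i,v_k}-\theta^*_{v_k}\rangle$ if $z_i$ is alive at $v_k$, and $\Delta_{ik}=0$ otherwise.

For a fresh sample, the corresponding deviation has mean absolute value at most $D^{-1/2}$. By (5), for every $\theta$ and $w$,

$$\mathbb E_w\mathrm{dead}^P_{v_{K+1}}\le K\Big(\frac1{\eta\sqrt D}+\frac1M\Big)\le n^{-8}.\tag{7}$$

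### C.2 Statistical Lemmas

**Lemma 2.** *For $M$ large enough, the following hold with probability at least $1-n^{-2}$, simultaneously for all $w$, $k\le K$ and $Q\in\{P,P_S\}$. Here $v=v_k$.*

*(a) $\mathbb E_w|\mu_v|^2\ge\eta^2\mathbb E_w\mathrm{col}_v-2n^{-2}$ and $\mathbb E_wD^{-1}\sum_j\mu_{v,j}^4\le4\eta^4$.*

*(b) $\mathbb E_w|\mu_v-\theta^*_v|^2\le2\eta^2\mathbb E_w\mathrm{dead}_v+2/n$.*

*(c) $\mathbb E_w\sup_{|\sigma|\le1}\mathbb E_Q\langle\sigma,z_v\rangle^2\le2\eta^2$.*

*(d) $\mathbb E_w\sum_i\Delta_{ik}^2\le6$.*

*Proof.* Condition on all parameters and sample entries before level $k$. This fixes the label laws and noiseless labels at level $k$. The variables at that level are then independent across nodes and coordinates.

We have $\mu_{v,j}=\sum_b\pi_v(b)\theta_{v,b,j}+e$, with $e=0$ for $P$. For $P_S$, the term $e$ is centered given $\theta$, with $\mathbb Ee^2\le1/n$ and $\mathbb Ee^4\le4/n^2$. Therefore

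$$\mathbb E\mu_{v,j}^2\ge\eta^2\mathrm{col}_v,\qquad \mathbb E\mu_{v,j}^4\le3.5\eta^4,$$

$$\mathbb E(\mu_{v,j}-\theta^*_{v,j})^2\le2\eta^2\mathrm{dead}_v+\frac1n,\qquad \mathbb E\sum_b\pi_v(b)\theta_{v,b,j}^2=\eta^2.$$

Call $v$ *typical* if two conditions hold:

- for both choices of $Q$, the averages over $j$ of these four variables are within $n^{-2}$ of their means;
- the vectors $z_{i,v}-\theta_{v,b_{z_i}(v)}$ satisfy the conclusion of Lemma 1(b).

By Chebyshev's inequality and Lemma 1(b), a node is atypical with conditional probability at most $n^{-15}$.

For a fixed parent and fixed $\sigma$, more than $2n^{-15}M$ of the $M$ children are atypical with probability at most $\exp(-2Mn^{-30})$, by Hoeffding's inequality. There are at most $K(2^DM)^K$ such pairs. For large $M$, with probability at least $1-n^{-2}$, this happens for no pair and the root is typical.

Offsets are uniform, so for every $w$ the node $v_k$ is then atypical with probability at most $2n^{-15}$. All quantities in the lemma are at most $4n$. This proves (a), (b) and (d). For (c), at a typical node the $L^2(Q)$ norm of $\langle\sigma,z_v\rangle$ is at most $(\eta^2+n^{-2})^{1/2}+(5/n)^{1/2}\le1.1\eta$. ∎

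By (5), (d) and Cauchy–Schwarz, on this event

$$\mathbb E_w\mathrm{dead}^S_{v_{k+1}}-\mathbb E_w\mathrm{dead}^S_{v_k}\le\frac3{\eta\sqrt n}.\tag{8}$$

**Lemma 3.** *Let any algorithm compute $w$ from $S$. With probability at least $1-1/n$, the event of Lemma 2 holds together with this implication: if $\sum_kR_k(w;\mu^Q)\ge a\eta K/20$ for either choice of $Q$, then*

$$\mathbb E_w\mathrm{dead}^S_{v_{K+1}}\ge c\min\Big\{1,\frac K{n\eta^2}\Big\}.$$

*Proof.* Labels are functions of the data, so the likelihood of $S$ factorizes over $(v,b,j)$. Given $S$, the $\theta_{v,b}$ are independent. Each has the posterior of Lemma 1(a), computed from the samples with label $b$ at $v$.

Draw a path from $w$. Given $S$, it is independent of $\theta$. Condition also on the parameters before level $k$, which determine the noiseless label at $v_k$. Lemma 1(a) shows that

$$X_k=\sum_i\Delta_{ik}-(\eta^{-2}-1)\langle\sigma_k,\theta^*_{v_k}\rangle$$

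has mean absolute value at most $2n/\sqrt D$. By Markov's inequality, $\mathbb E_w\sum_k|X_k|\le1$ with probability at least $1-n^{-8}$. Assume this and the event of Lemma 2.

Put $p_{ik}=\min\{1,|\Delta_{ik}|/\eta\}$ and $N=\mathbb E_w\sum_{i,k}p_{ik}$. By (5), $N\le n\,\mathbb E_w\mathrm{dead}^S_{v_{K+1}}+1$. Also $|\Delta_{ik}|\le\eta p_{ik}+|\Delta_{ik}|\sqrt{p_{ik}}$. Lemma 2(d) and Cauchy–Schwarz now give

$$(\eta^{-2}-1)\sum_kR_k(w;\theta^*)\le\eta N+\sqrt{6KN}+1.\tag{9}$$

If $\mathbb E_w\mathrm{dead}^Q_{v_{K+1}}\ge(a/80)^2$, then $Q=P_S$ by (7), and we are done.

Otherwise Lemma 2(b) gives $|R_k(w;\mu^Q)-R_k(w;\theta^*)|\le a\eta/40$. The left side of (9) is then at least $cK/\eta$, so $N\ge cK/\eta^2$. The additive constants are absorbed because $1/\eta\ge\ell\to\infty$. ∎

### C.3 Analytic Lemmas

Write $\partial_h$ for a directional derivative, and put $\|h\|_{(k)}=\sum_{i\le k}\Lambda^{k-i}\|h^i\|$.

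**Lemma 4.** *For every table, $|\partial_hR_k|\le C\|h\|_{(k)}$ and $|\partial_h^2R_k|\le C\|h\|_{(k)}^2$. For $k\le K+1$, the same bounds hold for $\mathbb E_w\zeta(u_{v_k}/\sqrt{q_{v_k}})$, where the scalars $(u_v)$ at level $k$ are regarded as block $k$.*

*Proof.* Fix a path, and let primes denote derivatives in direction $h$. Put $\vartheta_k=\log q_{v_k}$, $Y_0=0$ and $Y_k=|h_{v_k}|/\sqrt{q_{v_k}}+\Lambda Y_{k-1}$. By (6) and Minkowski's inequality, $\mathbb E_wY_k^2\le\|h\|_{(k)}^2$.

We show by induction that $|\vartheta_k'|\le\Lambda Y_{k-1}$ and $|\vartheta_k''|\le(\Lambda Y_{k-1})^2$. This is trivial for $k=1$. Assume it for $k$. With $\alpha=\alpha_{v_k,j}$ and $e=h_{v_k,j}/\sqrt{q_{v_k}}$,

$$\alpha'=e-\tfrac12\alpha\vartheta_k',\qquad \alpha''=-e\vartheta_k'+\alpha\big(\tfrac14(\vartheta_k')^2-\tfrac12\vartheta_k''\big).$$

Set $G_j=|e|+\Lambda Y_{k-1}$. Then $|\alpha'|\le(1+|\alpha|)G_j$, $|\alpha''|\le(1+|\alpha|)G_j^2$ and $D^{-1}\sum_jG_j^2\le Y_k^2$.

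The functions $\rho$, $\zeta$ and $\log(1\pm\rho)$ have first derivatives $O((1+|\alpha|)^{-1})$ and second derivatives $O((1+|\alpha|)^{-2})$. Their compositions with $\alpha$ thus have directional derivatives bounded by $CG_j$ and $CG_j^2$. Since

$$\vartheta_{k+1}=\vartheta_k+\sum_j\log\big(1+\sigma_{k,j}\rho(\alpha_{v_k,j})\big)+\text{const},$$

we get $|\vartheta'_{k+1}|\le(1+CD)Y_k$ and $|\vartheta''_{k+1}|\le(1+CD)Y_k^2$. This completes the induction.

Each function in the lemma has the form $\mathbb E_wp$, with $|p|\le2$, $|p'|\le CY_k$ and $|p''|\le CY_k^2$. Its derivatives are $\mathbb E_w[\vartheta_k'p+p']$ and $\mathbb E_w[(\vartheta_k''+(\vartheta_k')^2)p+2\vartheta_k'p'+p'']$. The bounds follow. ∎

**Lemma 5.** *On the event of Lemma 2, suppose $\|w^k\|\le2r$. There is $h$ supported on block $k$, with $\|w^k+h^k\|\le r$, such that*

$$(R_k+\partial_hR_k)(w;\mu)\ge r\eta\big(\tfrac17\mathbb E_w\mathrm{col}_{v_k}-4\sqrt r\big).$$

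*Proof.* Take $h_v=\frac r{2\eta}\sqrt{q_v}\,\mu_v-w_v$ at level $k$. Let $\mathbb E$ average over the path and the coordinate. We have $\mathbb E\alpha^2\le4r^2$ and $\mathbb E\mu^4\le4\eta^4$, and the latter gives the norm bound.

The level-$k$ probabilities do not depend on block $k$, so

$$\pi(R_k+\partial_hR_k)=\frac r{2\eta}\mathbb E\frac{\mu^2}{1+\alpha^2}+\mathbb E\,\mu\Big(\arctan\alpha-\frac\alpha{1+\alpha^2}\Big).$$

Since $(1+\alpha^2)^{-1}\ge1-|\alpha|$, the first term is at least $\frac r{2\eta}(\mathbb E\mu^2-4r\eta^2)$. The last bracket is at most $2|\alpha|^{3/2}$ in absolute value. By Hölder's inequality, the second term is at least $-8\eta r^{3/2}$. Apply Lemma 2(a). ∎

We next stretch the completed blocks, so that the factors of $\Lambda$ in Lemma 4 disappear.

Let $J=2K\ell$. *Stage $k$* is the interval $[2(k-1)\ell,2k\ell]$. For $j=0,\dots,J$, let $A_j$ multiply block $k$ by $\ell\,2^{(j-(2k-1)\ell)_+}$. At time $t\ge0$ we use $j=\min\{\lfloor t\rfloor,J\}$.

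During stage $k$, block $i\le k$ is multiplied by at least $\ell(2\Lambda)^{k-i}$. Hence

$$\|h\|_{(i)}\le\frac2\ell(2\Lambda)^{i-k}\|A_jh\|\qquad(i\le k).\tag{10}$$

For $t\ge J$, this holds with $k=K+1$ and $i\le K$.

Identify the space of $w$ with a standard $\mathbb R^p$, and let $\mathcal W(x)=\{w:\|w^k\|\le x\text{ for all }k\}$. We use a finite version of Fourier features [Rahimi and Recht, 2007]. Let $\xi$ be $N_0^{-1/2}$ times a sum of $N_0$ independent uniform sign vectors. Define

$$\Gamma(w)=\big(\cos(\xi\cdot w),\sin(\xi\cdot w)\big)$$

as a vector in the finite-dimensional $L^2$ space of $\xi$.

Then $\|\Gamma\|=1$ and the derivative of $\Gamma$ is an isometry. By Khintchine's inequality, its second and third derivatives have norms at most $\sqrt3$ and $\sqrt{15}$. For large $N_0$, on each set $A_j\mathcal W(1)$,

$$\Gamma(w)\cdot\Gamma(w')=\prod_i\cos^{N_0}\Big(\frac{w_i-w'_i}{\sqrt{N_0}}\Big)\le e^{-\|w-w'\|^2/2}.\tag{11}$$

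With orthonormal $e_0,\dots,e_J$, define for $t\in[j,j+1]$ and $0\le j<J$

$$\phi(t,w)=\cos\big(\tfrac\pi2s(t-j)\big)\,e_j\otimes\Gamma(A_jw)+\sin\big(\tfrac\pi2s(t-j)\big)\,e_{j+1}\otimes\Gamma(A_{j+1}w).$$

Keep $\phi$ constant in $t$ outside $[0,J]$. It is smooth. In the coordinates $(t,\tilde w)$, where $\tilde w=A_jw$, its derivatives up to order three are bounded by $C$. Its Jacobian $\mathsf J$ in $\tilde w$ has singular values in $[1,2]$, and its second derivative in $\tilde w$ has norm at most 7.

**Lemma 6.** *Let $\mathcal O$ be the open set of $(t,y)$ such that $\|y-\phi(t,w)\|<2r$ for some $w\in\mathcal W(1/2)$.*

*(a) On $\mathcal O$, the function $\|y-\phi(t,\cdot)\|^2$ has a unique minimizer $W(t,y)$ in $\mathcal W(1)$, with value $\delta(t,y)$. Both are smooth. The first two derivatives of $A_jW$ and $\delta$ are bounded by $C$.*

*(b) If $\hat F(t,y)=H(t,W,\delta)$ with $H$ continuously differentiable, then*

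$$|\partial_tH|\le C\|\nabla\hat F\|,\qquad|\partial_hH|\le C\|\nabla\hat F\|\,\|A_jh\|.$$

*Proof.* (a) Take a witness $w$ from the definition of $\mathcal O$. By (11), every minimizer is within $5r$ of it in the coordinates $\tilde w$. The ball of radius $6r$ lies inside the domain, and on it $\|y-\phi\|\le14r$.

The Hessian $\mathsf H$ of $\frac12\|y-\phi\|^2$ therefore has spectrum in $[1/2,5]$ on that ball. This gives uniqueness. The implicit function theorem, applied to $\mathsf J^\top(y-\phi)=0$, gives smoothness and the bounds.

(b) Differentiation gives

$$\nabla_y\hat F=\mathsf J\mathsf H^{-1}\nabla_{\tilde w}H+2(\partial_\delta H)(y-\phi).$$

The two terms are orthogonal. Thus $\|\nabla_{\tilde w}H\|$ and $|\partial_\delta H|\,\|y-\phi\|$ are at most $5\|\nabla_y\hat F\|$. Since $\partial_t\delta=-2(y-\phi)\cdot\partial_t\phi$, we also get $|\partial_t\hat F-\partial_tH|\le C\|\nabla_y\hat F\|$. ∎

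Let $\Omega(w)=\mathrm{dist}(w,\mathcal W(r))^2$, a convex function with Lipschitz gradient. Define the cutoff

$$\chi(t,y)=1-s\big((\delta+\Omega(W))/r^2\big)$$

on $\mathcal O$, and let $\chi=0$ elsewhere. Where $\chi>0$, we have $\delta\le r^2$ and $W\in\mathcal W(2r)$. So the closed support of $\chi$ lies in $\mathcal O$, and $\chi$ and its gradient are $C$-Lipschitz. Products containing $\chi$ are extended by zero.

### C.4 The Losses

The variable is $x=(t,y,u)$. In the **SO version**, $u$ has one coordinate $u_{v,b}$ for every node and label. In the **SCO version**, leaves keep these coordinates, while each internal node has a single coordinate $u_v$.

Put $\hat u=\zeta(\|u\|)u/\|u\|$, which equals $u$ on the unit ball. Define

$$U_k(w,u;z)=\begin{cases}
\sqrt2\,\mathbb E_w\zeta\big(\hat u_{v_k}/\sqrt{q_{v_k}}\big)&\text{in the SCO version, for }k\le K,\\
\mathbb E_w\zeta\big(\hat u_{v_k,b_z(v_k)}/\sqrt{q_{v_k}}\big)&\text{otherwise.}
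\end{cases}$$

We use the switches and amplitudes

$$s_k(t)=s\big(t/\ell-2(k-1)\big),\qquad\lambda=1-s(t-J-1),\qquad\bar\lambda=s(t-J)-s(t-J-2),$$

$$\beta_k=\sqrt{a/K}\,\lambda\chi s_k\quad(k\le K),\qquad\beta_{K+1}=\sqrt\kappa\,\bar\lambda\chi .$$

Put $y_0=\phi(0,0)$ and $\Upsilon(y)=\frac12\zeta(\|y-y_0\|^2/25)\in[0,1]$. Let

$$R(t,w;z)=\ell\sum_ks_k(t)R_k(w;z),\qquad\Phi_0=4B(1-\chi)-\chi B\,\zeta\big(R(t,W;z)/B\big).$$

At $t=0$, the function $\Phi_0=4B(1-\chi)$ is bounded, nonnegative and $C$-smooth, and it vanishes at $y_0$. So $\Phi_0(0,\cdot)\le C_1\Upsilon$ for a universal $C_1\ge\kappa$. Define

$$\Phi=\begin{cases}
\lambda^2\Phi_0+(1-\lambda^2)\kappa(2+\Upsilon),&0\le t\le J+2,\\
\kappa(1+\bar\lambda^2+\Upsilon),&J+2\le t\le J+3,\\
\kappa+\big(\kappa+(C_1-\kappa)s(t-J-3)\big)\Upsilon,&J+3\le t\le J+4,\\
\kappa+C_1\Upsilon+s(t-J-4)\big(\Phi_0(0,y)-C_1\Upsilon\big),&J+4\le t\le J+5.
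\end{cases}$$

Set $\tau=\kappa/(J+5)\ge a\eta/300$ and $V(y)=\psi((\|y-y_0\|-4)_+)$. The basic loss is

$$L(x;z)=\Phi-\tau t+V(y)+\psi(\|u\|)+\sum_{k\le K}\beta_k^2-\sum_{k\le K+1}\beta_kU_k(W,u;z).$$

Its values and gradients agree at the junctions and at the two ends of $[0,J+5]$. We extend it periodically in $t$, and from now on reduce $t$ to this interval.

In the SO version, the loss is $L$. In the SCO version, take orthonormal vectors $e_{v,b}$ and set

$$g_z(x)=\Big(L(x;z),\ \sum_{v\text{ internal}}\hat u_v\,e_{v,b_z(v)}\Big),\qquad f(l,\gamma)=l+\psi(\|\gamma\|).$$

Write $F_Q$ for the objective under $Q$.

**Admissibility.** During stage $k$, only indices $i\le k$ contribute. By Lemma 4 and (10), the first two derivatives of $R$ in $(t,\tilde w)$ are bounded by $C$.

The same holds, in $(t,\tilde w,u)$, for $K^{-1/2}\sum_{k\le K}s_kU_k$, and for $U_{K+1}$ when $t\ge J$. These two functions are also bounded, because $|U_k|\le\sqrt2\|\hat u^k\|$ and $\|\hat u\|\le2$.

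By Lemma 6, $L$ and $g_z$ are $C$-Lipschitz and $C$-smooth. Moreover, $L-V-\psi(\|u\|)$ is bounded by $C$. This bounds both the inner noise and $F_Q(0)-\inf F_Q$.

Thus $L/C$ is admissible for SO, and the pair $g_z/C$, $f(C\,\cdot)/C^2$ is admissible for SCO. These rescalings change only constants, so we omit them.

### C.5 Stationary Points

**Eliminating $u$.** Suppose $\|\nabla F_Q(x)\|\le\epsilon\le1/2$. The $u$-gradient of $\sum_k\beta_kU_k$ has norm at most $\sqrt{3a}<1/4$. So the radial derivative of $F_Q$ exceeds $3/4$ when $\|u\|\ge1$, and we must have $\|u\|<1$.

On the unit ball, the additional SCO term is $\frac12\sum_v\mathrm{col}_vu_v^2$. The $u$-Hessian of $\sum_k\beta_kU_k$ is diagonal, with entries of size at most $2\sqrt{2a}$. Thus $F_Q$ is $\frac12$-strongly convex in $u$ there. At level $k$, its critical point is

$$u^*_{v,b}=\beta_k\sqrt{q_v}\,\pi_v(b),\qquad\text{or}\qquad u^*_v=\frac{\sqrt2\beta_k\sqrt{q_v}}{1+\mathrm{col}_v}\quad\text{for internal SCO nodes}.$$

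Hence $x^*=(t,y,u^*)$ is within $2\epsilon$ of $x$. The function $\hat F(t,y)=F_Q(t,y,u^*)$ satisfies $\|\nabla\hat F\|\le C\epsilon$, and substitution gives

$$\hat F=\mathbb E_Q\Phi-\tau t+V+\lambda^2\chi^2Z(t,W)-\frac\kappa2\bar\lambda^2\chi^2\,\mathbb E_W\mathrm{col}_{v_{K+1}}.\tag{12}$$

Here $Z(t,w)=\frac aK\sum_ks_k(t)^2\,\mathrm{toll}_k(w)$, where

$$\mathrm{toll}_k=1-\tfrac12\mathbb E_w\mathrm{col}_{v_k}\quad\text{(SO)},\qquad\mathrm{toll}_k=\mathbb E_w\frac{\mathrm{col}_{v_k}}{1+\mathrm{col}_{v_k}}\quad\text{(SCO)}.$$

In both versions, $\mathrm{toll}_k$ depends only on the blocks before $k$.

**Lemma 7.** *On the event of Lemma 2, suppose $\|\nabla\hat F(t,y)\|\le c_1\eta$, where $c_1$ is a small universal constant. Then $\chi(t,y)\ge c$, and with $w=W(t,y)$ one of the following holds.*

*(I) $t\in[J+1,J+2]$, and either $\sum_kR_k(w;\mu)\ge a\eta K/20$ or $\mathbb E_w\mathrm{dead}_{v_{K+1}}\ge1/4$.*

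*(II) We are in the SO version, $t$ lies in some stage $k$, and $\mathbb E_w\mathrm{dead}_{v_k}\ge1/2$.*

*Proof.* **Clipping.** By Lemma 2(c) and Minkowski's inequality, $\mathbb E_QR^2\le2$. Put $\bar R=\mathbb E_Q[B\zeta(R/B)]$. At the point under consideration, freeze the table $\tilde\mu=\mathbb E_Q[\zeta'(R/B)\,z]$.

We have $0\le1-\zeta'(R/B)\le|R|/B$. Cauchy–Schwarz and Lemma 2(c) therefore give

$$|\bar R|\le\sqrt2,\qquad|\bar R-R(t,w;\mu)|\le\frac2B,\qquad\mathbb E_w|\tilde\mu_{v_k}-\mu_{v_k}|^2\le\frac{4\eta^2}{B^2},\qquad|R_k(w;\tilde\mu)|\le\eta.\tag{13}$$

**The stages.** Let $t$ lie in stage $k$. If $\chi=0$, then $\partial_t\hat F=-\tau$, which is excluded. Otherwise $V=0$ nearby, and $\hat F=H(t,W,\delta)$ with

$$H=-\tau t+4B(1-\chi)-\chi\bar R+\chi^2Z.$$

Here $\chi$ is viewed as a function of $(w,\delta)$. Note that $H$ is decreasing in $\chi$. With $s,s'$ evaluated at $t/\ell-2(k-1)$,

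$$\partial_tH=-\tau+\chi s'\big(2a\eta\chi s\,\mathrm{toll}_k-R_k(w;\tilde\mu)\big).$$

By Lemma 6(b), $|\partial_tH|\le\tau/2$. The bracket has size at most $2\eta$, so $\chi s'\ge\tau/(4\eta)$. Using $s'\le\min\{2,C\sqrt s\}$, we obtain

$$\chi\ge c,\qquad s\ge c,\qquad R_k(w;\tilde\mu)\le2a\eta\,\mathrm{toll}_k-\tau/4,\tag{14}$$

with $c$ independent of $c_1$.

Take $h$ from Lemma 5. Since $s'>0$, we have $\|A_jh\|=\ell\|h\|\le3r\ell$. Convexity gives $\partial_h\Omega\le0$, so $\partial_h\chi\ge0$. Also $\partial_hZ=0$. Hence

$$\partial_hH\le-\chi\ell s\,\partial_hR_k(w;\tilde\mu),$$

and Lemma 6(b) yields $\partial_hR_k(w;\tilde\mu)\le Cc_1\eta$.

By (13) and Cauchy–Schwarz, replacing $\mu$ by $\tilde\mu$ changes $R_k+\partial_hR_k$ by at most $2\eta/B$. Lemma 5 and (14) now give

$$r\eta\big(\tfrac17\mathbb E_w\mathrm{col}_{v_k}-5\sqrt r\big)\le\frac{r\eta}{50}\mathrm{toll}_k-\frac{r\eta}{120000}+Cc_1\eta .$$

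For small $c_1$, this implies $\mathbb E_w\mathrm{col}_{v_k}<\mathrm{toll}_k/4$. That is impossible in the SCO version. In the SO version it gives $\mathbb E_w\mathrm{col}_{v_k}<1/4$, and Jensen's inequality gives (II).

**The descending intervals.** On $[J,J+1]$, $[J+2,J+3]$ and $[J+4,J+5]$, formula (12) gives $\partial_t\hat F\le-\tau$.

**The interval $[J+3,J+4]$.** Here $\hat F$ is radial in $y-y_0$. Its radial derivative is at least $\kappa\|y-y_0\|/25$ within radius 5, and at least 1 outside. So $\Upsilon\le Cc_1^2\eta^2$, and $\partial_t\hat F\le-\tau+2C_1\Upsilon\le-\tau/2$. This is excluded too.

**The interval $[J+1,J+2]$.** Here

$$\partial_t\hat F=-\tau+(\lambda^2)'\big(4B(1-\chi)-\chi\bar R+\chi^2Z-\kappa(2+\Upsilon)\big).$$

Since $(\lambda^2)'\le0$, the bracket must be negative. By (13), this gives $\chi>1/2$ and $\bar R>Z/2-6\kappa$.

If $Z\ge a/4$, then $\ell\sum_kR_k(w;\mu)\ge a/8-6\kappa-2/B\ge a/20$. This is the first alternative in (I).

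Otherwise some $\mathrm{toll}_k$ is below $1/4$. This can happen only in the SCO version, where it implies $\mathbb E_w\mathrm{col}_{v_k}<1/2$. Then $\mathbb E_w\mathrm{dead}_{v_k}\ge1/4$, which gives the second alternative. ∎

### C.6 Completing the Proofs

Let $x=(t,y,u)$ be the algorithm's output. Put $w=W(t,y)$, or $w=0$ if this is undefined, and work on the event of Lemma 3. Suppose $\|\nabla F_Q(x)\|\le\epsilon\le c_2\eta$ for one of the two distributions, with $c_2$ small enough for Lemma 7 to apply.

At $x^*$, every argument of $\zeta$ in the $U_k$ lies in $[-1,1]$. At a level with labeled coordinates, the two gradients therefore differ in coordinate $u_{v,b}$ by $\pm\beta_k\sqrt{q_v}\,(\pi_v^S(b)-\pi_v^P(b))$. Keep only the noiseless labels. Jensen's inequality and (7) give

$$\mathrm{gap}(x^*)^2\ge\sum_k\beta_k^2\big(\mathbb E_w\mathrm{dead}^S_{v_k}-n^{-8}\big)_+^2.\tag{15}$$

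The sum runs over all levels in the SO version and over $k=K+1$ in the SCO version.

**Case (I).** Here $\beta_{K+1}\ge c$. In the first alternative, apply Lemma 3. In the second, (7) implies $Q=P_S$. Either way, (15) gives

$$\mathrm{gap}(x^*)\ge c\min\{1,K^3\ell^2/n\}.\tag{16}$$

**Case (II).** By (7), $Q=P_S$. No sample is dead at the root. So by (8), at least $\lfloor\eta\sqrt n/12\rfloor$ levels $i<k$ have $\mathbb E_w\mathrm{dead}^S_{v_i}\ge1/4$. Each has $\beta_i^2\ge c/K$, and (15) gives

$$\mathrm{gap}(x^*)\ge\frac{c\,n^{1/4}}{K\sqrt\ell}.\tag{17}$$

Choose $K=\lfloor\min\{c_2/(\epsilon\ell),K_{\max}\}\rfloor$, so that $\epsilon\le c_2\eta$. For $n\ge n_0$ and the values of $K_{\max}$ below, both entries of the minimum exceed 1.

- For Theorems 3(b) and 4, case (II) cannot occur. With $K_{\max}=n^{1/3}$, the bound (16) is at least $c\min\{1,1/(n\epsilon^3\log n)\}$.
- For Theorem 3(a), take $K_{\max}=n^{5/16}/\sqrt\ell$. Both (16) and (17) are then at least $c\min\{n^{-1/16},1/(n\epsilon^3\log n)\}$.

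By smoothness and $\|x-x^*\|\le2\epsilon$, the other gradient norm at $x$ is at least $\mathrm{gap}(x^*)-C\epsilon$. For $\epsilon\le c(n\log n)^{-1/4}$ with $c$ small, the subtracted term is at most half the bound. ∎
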